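# Smallest Graphs for Max-of-Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated max-of-convex models (TMCM) are high-order random fields whose clique potential adds up truncated convex distances over the $m$ outermost pairs of labels. They are optimized through $st$-MINCUT problems in which a clique of $c$ variables with $h$ labels receives up to $h(h-1)$ auxiliary vertices and about $ch^2$ arcs. We ask how much of this graph is needed. For $m=1$, only $2(h-1)$ auxiliary vertices suffice. For every $m\ge2$ and every convex distance, we determine the minimum number of auxiliary vertices exactly. The construction of Pansari and Kumar attains this minimum whenever $c\ge 2m+2$, and its number of arcs is within a factor $2+1/c$ of the best possible. We also treat approximate graphs. For the quadratic distance and $m\ge2$, relative error $\varepsilon$ requires $\Omega(h\min\{h,\varepsilon^{-1/2}\})$ auxiliary vertices, and a sparse construction matches this bound up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

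## 1 Introduction

Truncated max-of-convex models were introduced by Pansari and Kumar [1] to extend pairwise smoothness priors to large cliques such as superpixels. The labels of a clique are sorted and paired from the outside in, and each of the first $m$ pairs pays a truncated convex distance. Choosing $m>1$ makes the model tolerant of a few misplaced variables.

Inference in a TMCM rests on a graph that represents the untruncated potential exactly. The graph has one gadget for every pair of label thresholds at whose distance the convex function bends. We denote the number of these pairs by $N$. Each gadget has two auxiliary vertices and $2c+1$ arcs. For the quadratic distance $N=h(h-1)/2$, so a single clique can need millions of arcs.

The gadgets look redundant. They all read the same $h-1$ counts, namely the numbers of variables above each threshold, so one would expect them to be able to share vertices. For $m=1$ they can. We therefore ask: *what is the smallest graph that represents a max-of-convex potential?*

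We show that no sharing is possible once $m\ge2$. Every graph, whatever its topology and capacities, has at least $cN$ arcs. The minimum number of auxiliary vertices is exactly $2N$ if $c\ge2m+2$, and exactly $N$ for the two remaining clique sizes. This holds for each convex distance separately.

The proof uses the fact that the first and second pairs pay the same distance and do so independently. This makes the submodular inequality tight for many pairs of labelings. Each such equality restricts the optimal cuts of any representing graph, and together they tie certain vertices to a single pair of thresholds.

The obstruction survives small errors. For the quadratic distance, an additive error below $1/9$ still requires $\Omega(h^2)$ auxiliary vertices. A fixed relative error, on the other hand, allows a graph of size linear in $ch$. We determine the number of auxiliary vertices in this regime up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

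## 2 Related Work

Ishikawa [2] represented pairwise convex potentials using a chain of vertices for each variable. This encoding underlies the range moves of Kumar, Veksler and Torr [3] and their high-order extension [1], and we use it throughout. The size of such graphs is a recognized obstacle. Ajanthan et al. [4] reduce the memory used by the flow computation, while Zach and Häne [5] give compact formulations for pairwise priors with few linear pieces.

For high-order potentials, the standard gadgets come from the $P^n$ Potts model and its robust version [6, 7]. Benson, Kleinberg and Veldt [8] find the sparsest exact and approximate reductions of cardinality-based potentials among combinations of one type of gadget. Our lower bounds allow arbitrary graphs.

Živný, Cohen and Jeavons [9] showed that some submodular functions have no graph representation at all. Exponential lower bounds on size are known for mimicking networks [10, 11], but they concern cut functions constructed for the purpose. Anthony et al. [12] bound the number of auxiliary variables needed to make symmetric Boolean potentials quadratic, without requiring submodularity. We know of no earlier lower bound for max-of-convex potentials.

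Our arguments start from two classical facts: minimum cuts form a lattice [13], and minimizers of a submodular function vary monotonically with the fixed variables [14].

## 3 Max-of-Convex Potentials

Consider a clique of $c$ variables with labels in $\{1,\dots,h\}$. For a labeling $\mathbf x$, let $p_1\le\dots\le p_c$ be its sorted labels. Let $d$ be a convex distance function, that is, an even convex function on the integers with $d(0)=0$. For $1\le m\le c/2$, the *max-of-convex potential* is

$$\theta(\mathbf x)=\sum_{k=1}^m d(p_{c-k+1}-p_k).$$

We omit the clique weight, which only scales capacities. Truncation is discussed in section 5.3.

**Cells.** Put $\mu(n)=d(n+1)-d(n)$ for $n\ge0$, and set $\mu(-1)=0$. A *cell* is a pair $(i,j)$ with $2\le i\le j\le h$. Its weight is

$$r_{ij}=\mu(j-i)-\mu(j-i-1)\ge0 .$$

A cell is *active* if $r_{ij}>0$, and $N$ is the number of active cells. For the linear distance, $N=h-1$. For the quadratic distance, $r_{ii}=1$ and $r_{ij}=2$ when $i<j$, so $N=h(h-1)/2$.

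Let $A_j(\mathbf x)$ be the number of variables with label at least $j$. Let $B_i(\mathbf x)$ be the number with label less than $i$. Telescoping gives $d(l'-l)=\sum_{l<i\le j\le l'}r_{ij}$ for $l\le l'$. The $k$-th pair therefore pays $r_{ij}$ exactly when $k\le A_j$ and $k\le B_i$. This yields the decomposition behind the graph of [1]:

$$\theta(\mathbf x)=\sum_{(i,j)} r_{ij}\min\{A_j(\mathbf x),B_i(\mathbf x),m\}. \tag{1}$$

**Increments.** We write $\mathbf x+\mathbf 1_a$ for the labeling obtained by raising variable $a$ by one. Suppose that $x_a=j-1$, and let $A=A_j(\mathbf x)$. Raising $a$ changes only the entry $p_{c-A}$ of the sorted list. Hence the *increment of $a$ at $\mathbf x$* satisfies

$$\theta(\mathbf x+\mathbf 1_a)-\theta(\mathbf x)\ \begin{cases}=\mu(j-1-p_{A+1})&\text{if }A<m,\\ =0&\text{if }m\le A<c-m,\\ \le0&\text{if }A\ge c-m.\end{cases}\tag{2}$$

## 4 Graph Representations

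We consider directed graphs with positive capacities. A graph has a source $s$, a sink $t$, and a *label vertex* $V^a_k$ for each variable $a$ and each $k\in\{2,\dots,h\}$. All other vertices are *auxiliary*. An arc is *inner* if neither of its ends is $s$ or $t$. Infinite capacities may be replaced by sufficiently large finite ones.

A *cut* is a vertex set $Z$ that contains $s$ but not $t$. Its capacity $\operatorname{cap}(Z)$ is the total capacity of the arcs leaving it. The cut *encodes* $\mathbf x$ if $V^a_k\in Z$ exactly when $x_a\ge k$. A graph $G$, together with a constant $\kappa$, defines the potential

$$\theta_G(\mathbf x)=\min\{\operatorname{cap}(Z): Z\text{ encodes }\mathbf x\}-\kappa .$$

We say that $G$ *represents* $\theta$ if $\theta_G=\theta$. Allowing the two to differ by unary terms would change nothing, since such terms can be cancelled by arcs at $s$ and $t$.

**The known construction.** For each active cell, Pansari and Kumar [1] introduce two vertices $W_{ij}$ and $U_{ij}$. They add the arcs $(V^a_j,W_{ij})$ and $(U_{ij},V^a_i)$ of capacity $r_{ij}$ for every $a$, and the arc $(W_{ij},U_{ij})$ of capacity $mr_{ij}$. This gadget contributes the corresponding term of (1).

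**Two special cases.** If $c\le2m+1$, then $A_j+B_i\le c$ implies $\min\{A_j,B_i\}\le m$. The two vertices of each gadget can then be merged.

If $m=1$, we can combine the gadgets of [2] and [6]. Take one vertex $W_j$ for each $j$ and one vertex $U_i$ for each $i$. Give the arcs $(V^a_j,W_j)$ and $(U_i,V^a_i)$ infinite capacity, and give $(W_j,U_i)$ capacity $r_{ij}$. A cheapest cut pays $r_{ij}$ exactly when $A_j\ge1$ and $B_i\ge1$, as (1) requires.

These observations give the following upper bounds.

**Proposition 1.** *The potential $\theta$ has a graph with $2N$ auxiliary vertices and $(2c+1)N$ inner arcs. If $c\le2m+1$, then $N$ auxiliary vertices and $2cN$ inner arcs suffice. If $m=1$, then $2(h-1)$ auxiliary vertices and $2c(h-1)+N$ inner arcs suffice.*

## 5 Lower Bounds for Exact Graphs

Subsection 5.1 collects facts about optimal cuts. Subsection 5.2 uses them to find, in an arbitrary representing graph, vertices that behave like $W_{ij}$. Subsection 5.3 counts these vertices and their arcs.

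### 5.1 Properties of Optimal Cuts

For disjoint vertex sets $S$ and $S'$, let $w(S,S')$ be the total capacity of the arcs between them, in either direction. Any two cuts satisfy

$$\operatorname{cap}(Z)+\operatorname{cap}(Z')=\operatorname{cap}(Z\cap Z')+\operatorname{cap}(Z\cup Z')+w(Z\setminus Z',Z'\setminus Z).\tag{3}$$

If $Z$ and $Z'$ encode $\mathbf x$ and $\mathbf x'$, then $Z\cap Z'$ encodes their componentwise minimum $\mathbf x\wedge\mathbf x'$, the *meet*. Likewise $Z\cup Z'$ encodes their componentwise maximum $\mathbf x\vee\mathbf x'$, the *join*.

A cut is *optimal* for $\mathbf x$ if it has the least capacity among the cuts that encode $\mathbf x$. Suppose that $Z$ and $Z'$ are optimal for labelings $\mathbf x\le\mathbf x'$. By (3), $Z\cap Z'$ is optimal for $\mathbf x$ and $Z\cup Z'$ is optimal for $\mathbf x'$. Thus, in any graph, each labeling has a smallest optimal cut $Z^-(\mathbf x)$ and a largest optimal cut $Z^+(\mathbf x)$, and both grow with $\mathbf x$.

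An *item* is a single vertex or the set of the two ends of an arc. An item is *on* at $\mathbf x$ if it is contained in $Z^-(\mathbf x)$, and *off* at $\mathbf x$ if it is disjoint from $Z^+(\mathbf x)$. It may be neither.

**Property 1.** *An item that is on at $\mathbf x$ is on at every larger labeling. An item that is off at $\mathbf x$ is off at every smaller labeling.*

Call a pair of labelings *flat* if $\theta(\mathbf x)+\theta(\mathbf x')=\theta(\mathbf x\wedge\mathbf x')+\theta(\mathbf x\vee\mathbf x')$. In particular, comparable labelings form a flat pair.

**Property 2.** *Suppose that $G$ represents $\theta$ and that $(\mathbf x,\mathbf x')$ is flat. An item that is on at $\mathbf x\vee\mathbf x'$ is on at $\mathbf x$ or at $\mathbf x'$. An item that is off at $\mathbf x\wedge\mathbf x'$ is off at $\mathbf x$ or at $\mathbf x'$.*

To see this, apply (3) to optimal cuts $Z$ and $Z'$ of the two labelings. Flatness forces $Z\cap Z'$ and $Z\cup Z'$ to be optimal, and leaves no arc between $Z\setminus Z'$ and $Z'\setminus Z$. So an item contained in $Z\cup Z'$ is contained in one of the two cuts, and an item disjoint from $Z\cap Z'$ is disjoint from one of them. Choosing the smallest optimal cuts gives the first statement. Choosing the largest gives the second.

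### 5.2 Hubs

In this subsection $m\ge2$ and $G$ represents $\theta$. Fix a cell $(i,j)$. For each variable $a$, we use the following notation.

- The labeling $\mathbf x^a$ gives $a$ the label $j-1$ and every other variable the label $i-1$. We put $\boldsymbol\sigma^a=\mathbf x^a+\mathbf 1_a$.
- The set $\mathcal C_a$ consists of the labelings $\mathbf x\in\{i-1,j-1,j\}^c$ with $x_a=j-1$ and $A_j(\mathbf x)<\min\{B_i(\mathbf x),m\}$. Its least element is $\mathbf x^a$.
- The set $P_a$ consists of the vertices that are off at $\mathbf x^a$ and on at $\boldsymbol\sigma^a$. Its only label vertex is $V^a_j$.
- An *exit arc of $a$* joins $P_a$, in either direction, to a vertex $q\notin P_a$ that is off at $\mathbf x^a$. We call $q$ an *exit vertex* of the cell.

Finally, let

$$\mathcal Q_{ij}=\{\mathbf x:\ \text{all labels are at most }j,\ \ A_j(\mathbf x)\le\min\{B_i(\mathbf x),m\}\}.$$

Exit vertices are defined using only two labelings. The next lemma shows that their behavior is nevertheless constrained on all of $\mathcal Q_{ij}$. This is the step that fails for $m=1$.

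**Lemma 1.** *For every cell and every variable $a$:*

1. *$P_a=Z^-(\mathbf x+\mathbf 1_a)\setminus Z^+(\mathbf x)$ for all $\mathbf x\in\mathcal C_a$.*
2. *The vertices of $P_a$ and the exit arcs of $a$ are off at $\boldsymbol\sigma^b$ for all $b\ne a$.*
3. *No exit vertex is on at a labeling in $\mathcal Q_{ij}$.*

*(Proof in Appendix A.)*

A *witness* for the cell $(i,j)$ is a labeling whose labels are at most $j$ and which, if $i<j$, belongs to $\mathcal Q_{i+1,j}$. A *hub* of the cell is an exit vertex that is on at some witness. In the graph of [1], for an active cell, $P_a=\{V^a_j\}$ and $W_{ij}$ is a hub.

Order the cells first by $j$ and then by $i$. A witness for $(i,j)$ lies in $\mathcal Q_{i'j'}$ for every later cell $(i',j')$. Indeed, if $j'>j$ then $A_{j'}=0$, and if $j'=j$ then $B_{i'}\ge B_{i+1}$. Lemma 1 therefore gives the following.

**Property 3.** *A vertex that is on at a witness for one cell is not an exit vertex of any later cell. In particular, different cells have different hubs.*

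It remains to show that hubs exist.

**Lemma 2.** *For every active cell and every variable $a$, some exit arc of $a$ is on at a witness. (Proof in Appendix B.)*

To obtain two vertices per cell, we must tell the hubs apart from their counterparts under reversal of the label order. The next lemma makes this possible.

**Lemma 3.** *Let $c\ge2m+1$, and let $H$ be any set of $m+1$ variables. Every active cell has a hub that is on at the labeling equal to $h$ on $H$ and to $1$ elsewhere. (Proof in Appendix C.)*

### 5.3 Size Bounds

We can now state the main result.

**Proposition 2.** *Let $d$ be any convex distance function and let $2\le m\le c/2$. Every graph that represents $\theta$ has at least $cN$ inner arcs. The minimum number of auxiliary vertices in such a graph is*

$$\begin{cases}N&\text{if } c\in\{2m,\,2m+1\},\\ 2N&\text{if } c\ge2m+2.\end{cases}$$

*(Proof in Appendix D.)*

Table 1 illustrates the jump between $m=1$ and $m=2$.

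| | Fewest auxiliary vertices | Fewest inner arcs |
|---|---|---|
| $m=1$ | at most 510 | at most 83,640 |
| $2\le m\le49$ | exactly 65,280 | between 3,264,000 and 6,560,640 |
| $m=50$ | exactly 32,640 | between 3,264,000 and 6,528,000 |

*Table 1: Graph sizes for the quadratic distance with $c=100$ and $h=256$.*

**Range expansion.** Consider a move of [1] on an interval of $h'$ labels. When every variable of a clique takes a label in the interval, the move potential is the untruncated potential on $h'$ labels. We can restrict any graph for the move to this case by merging the fixed label vertices into the source. The lower bounds of Proposition 2 therefore apply with $h'$ in place of $h$.

If $d(h'-1)$ is at most the truncation factor $M$, they also apply to any other overestimate that is exact inside the interval. For the quadratic distance, the multiplicative bound of [1] uses $h'=\sqrt M$. At that interval length, with $m\ge2$ and $c\ge2m+2$, the graph of a clique needs at least $M-\sqrt M$ auxiliary vertices and $c(M-\sqrt M)/2$ inner arcs.

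**Hidden variables.** Suppose that $\theta$ is obtained from a pairwise convex model by minimizing over $k$ hidden variables with $h$ labels each. The construction of [2] then represents $\theta$ with $k(h-1)$ auxiliary vertices. For the quadratic distance with $m\ge2$ and $c\ge2m+2$, this forces $k\ge h$. For $m=1$, two hidden variables suffice, namely the largest and the smallest label.

## 6 Approximate Graphs

Flatness is an exact equality, so one might hope to avoid the lower bound by perturbing the potential. The following lemma shows that small perturbations do not help.

**Lemma 4.** *Let $m\ge2$, let $l<l'$ be labels, and suppose that $\theta_G\ge\theta$. Suppose also that $\theta_G(\mathbf x)\le\theta(\mathbf x)+\delta$ whenever $\mathbf x\in\{l,\dots,l'\}^c$ and $\theta(\mathbf x)\le2d(l'-l)$. Then the number of auxiliary vertices in $Z^-(l',\dots,l')\setminus Z^-(l,\dots,l)$ is at least the number of cells with $l<i<j\le l'$ and $r_{ij}>9\delta$. (Proof in Appendix E.)*

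**Proposition 3.** *Let $d$ be the quadratic distance, $m\ge2$ and $h\ge3$.*

1. *If $|\theta_G-\theta|<1/9$ everywhere, then $G$ has at least $\binom{h-1}{2}$ auxiliary vertices.*
2. *If $\theta\le\theta_G\le(1+\varepsilon)\theta$ with $0<\varepsilon\le1/40$, then $G$ has $\Omega(h\min\{h,\varepsilon^{-1/2}\})$ auxiliary vertices.*

*(Proof in Appendix F.)*

The second bound can almost be attained. Cells far from the diagonal matter only when the potential is already large, so a sparse and evenly spread sample of them is enough.

**Proposition 4.** *Let $d$ be the quadratic distance and $0<\varepsilon\le1/2$. For every $m$, there is a graph with $\theta\le\theta_G\le(1+\varepsilon)\theta$ that has $O\big(h\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\big)$ auxiliary vertices and $O\big(ch\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\big)$ arcs. (Proof in Appendix G.)*

All implied constants are absolute. Taking the smaller of this graph and the exact one matches Proposition 3 up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

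## 7 Discussion

We determined the fewest auxiliary vertices that represent a max-of-convex potential, for every convex distance, every clique size and every $m\ge2$. For a strictly convex distance, the robustness gained by moving from $m=1$ to $m=2$ raises this number from at most linear to quadratic in the number of labels. For the quadratic distance, accepting a fixed relative error brings it back to linear.

Three gaps remain. The number of arcs in an exact graph is determined only up to a factor $2+1/c$. The two bounds for approximate graphs differ by a factor $O(\sqrt{\log(1/\varepsilon)})$. We also have no matching lower bound on the arcs of approximate graphs when $c$ is large. Our bounds concern graphs with the standard label encoding, and they do not limit algorithms that avoid building such a graph.

## References

[1] P. Pansari and M. P. Kumar. Truncated max-of-convex models. arXiv:1512.07815, 2015. Also in *CVPR*, 2017.

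[2] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 2003.

[3] M. P. Kumar, O. Veksler and P. H. S. Torr. Improved moves for truncated convex models. *JMLR*, 2011.

[4] T. Ajanthan, R. Hartley and M. Salzmann. Memory efficient max flow for multi-label submodular MRFs. arXiv:1702.05888, 2017.

[5] C. Zach and C. Häne. Compact relaxations for MAP inference in pairwise MRFs with piecewise linear priors. arXiv:1308.3101, 2013.

[6] P. Kohli, M. P. Kumar and P. H. S. Torr. $P^3$ & beyond: Solving energies with higher order cliques. In *CVPR*, 2007.

[7] P. Kohli, L. Ladický and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *IJCV*, 2009.

[8] A. R. Benson, J. Kleinberg and N. Veldt. Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075, 2020.

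[9] S. Živný, D. A. Cohen and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 2009.

[10] A. Khan, P. Raghavendra, P. Tetali and L. A. Végh. On mimicking networks representing minimum terminal cuts. arXiv:1207.6371, 2012.

[11] R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. In *SODA*, 2013.

[12] M. Anthony, E. Boros, Y. Crama and A. Gruber. Quadratization of symmetric pseudo-Boolean functions. *Discrete Applied Mathematics*, 2016.

[13] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 1980.

[14] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[15] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 1987.

[16] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

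## Appendix A: Proof of Lemma 1

Let $\mathbf x\in\mathcal C_a$ and $A=A_j(\mathbf x)$. Then $A<m$ and $p_{A+1}=i-1$. By (2), the increment of $a$ equals $\mu(j-i)$ throughout $\mathcal C_a$. Consequently,

$$(\boldsymbol\sigma^a,\mathbf x)\text{ is flat, with meet }\mathbf x^a\text{ and join }\mathbf x+\mathbf 1_a,\qquad\text{for all }\mathbf x\in\mathcal C_a.\tag{4}$$

**Part 1.** A vertex of $P_a$ is on at $\mathbf x+\mathbf 1_a$ by Property 1. It is off at $\mathbf x^a$ but not at $\boldsymbol\sigma^a$, so it is off at $\mathbf x$ by (4) and Property 2.

Conversely, take a vertex that is off at $\mathbf x$ and on at $\mathbf x+\mathbf 1_a$. It is off at $\mathbf x^a$ by Property 1, and on at $\boldsymbol\sigma^a$ by (4) and Property 2.

**Part 2.** A vertex of $P_a$ or an exit arc of $a$ is off at $\mathbf x^a$ but not at $\boldsymbol\sigma^a$. By (4) and Property 2, it is off throughout $\mathcal C_a$.

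For $b\ne a$, the labeling $\boldsymbol\sigma^b\vee\mathbf x^a$ has $A_j=1$ and $B_i\ge c-2\ge2$. Since $m\ge2$, it belongs to $\mathcal C_a$. The item is off there, and hence also at the smaller labeling $\boldsymbol\sigma^b$.

**Part 3.** Let $q$ be the exit vertex of an exit arc of $a$. We have just seen that $q$ is off throughout $\mathcal C_a$ and at $\boldsymbol\sigma^b$ for $b\ne a$. It is not on at $\boldsymbol\sigma^a$ either, since it would then belong to $P_a$.

Next we show that $q$ is not on at the constant labeling $(j-1,\dots,j-1)$. If $i=j$, this labeling is $\mathbf x^a$. If $i<j$, choose two distinct variables $u,v\ne a$. Form one labeling by lowering $u$ to $i-1$, and another by lowering $v$ to $i-1$. Both lie in $\mathcal C_a$ and have potential $d(j-i)$. Their join is the constant labeling, with potential $0$. Their meet has potential $2d(j-i)$, because $m\ge2$. The pair is flat and $q$ is off at both members, so $q$ is not on at the join.

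Now let $\mathbf z\in\mathcal Q_{ij}$. Raise every label below $i$ to $i-1$, and every label in $\{i,\dots,j-1\}$ to $j-1$. This preserves $A_j$ and $B_i$. By Property 1, we may thus assume that $\mathbf z\in\{i-1,j-1,j\}^c$.

We use induction on $A_j(\mathbf z)$. If it is zero, then $\mathbf z\le(j-1,\dots,j-1)$ and we are done. Otherwise choose $b$ with $z_b=j$. Then $\mathbf z-\mathbf 1_b\in\mathcal C_b\subseteq\mathcal Q_{ij}$, and by (4) the labeling $\mathbf z$ is the join of the flat pair $(\boldsymbol\sigma^b,\mathbf z-\mathbf 1_b)$. The vertex $q$ is not on at $\boldsymbol\sigma^b$, and by induction it is not on at $\mathbf z-\mathbf 1_b$. By Property 2, it is not on at $\mathbf z$. ∎

## Appendix B: Proof of Lemma 2

We first choose a witness $\mathbf z\ge\boldsymbol\sigma^a$.

- If $i<j$, let $\mathbf z$ give $a$ the label $j$ and every other variable the label $i$.
- If $i=j$, let $H$ be any set of $m+1$ variables containing $a$. Let $\mathbf z$ equal $j$ on $H$ and $j-1$ elsewhere.

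In both cases (2) gives $\theta(\mathbf z)-\theta(\mathbf z-\mathbf 1_a)\le\mu(j-i-1)$.

Consider the nested cuts

$$Z_0=Z^+(\mathbf x^a),\qquad Z_1=Z_0\cup Z^-(\boldsymbol\sigma^a)=Z_0\cup P_a,\qquad Z_2=Z_0\cup Z^-(\mathbf z).$$

They are optimal for $\mathbf x^a$, $\boldsymbol\sigma^a$ and $\mathbf z$ respectively. The cut $Z_2\setminus P_a$ encodes $\mathbf z-\mathbf 1_a$. Its intersection with $Z_1$ is $Z_0$, and its union with $Z_1$ is $Z_2$. By (3),

$$w(P_a,Z_2\setminus Z_1)\ \ge\ \big[\theta(\boldsymbol\sigma^a)-\theta(\mathbf x^a)\big]-\big[\theta(\mathbf z)-\theta(\mathbf z-\mathbf 1_a)\big]\ \ge\ r_{ij}>0 .$$

So some arc joins $P_a$ to $Z_2\setminus Z_1$. It is an exit arc of $a$. Both of its ends lie in $Z_2\setminus Z_0\subseteq Z^-(\mathbf z)$, so it is on at $\mathbf z$. ∎

## Appendix C: Proof of Lemma 3

Fix distinct $a,b\in H$. We first find a hub $q$ and a labeling $\mathbf y$ such that

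$$q\text{ is on at }\mathbf y,\qquad \mathbf y\text{ equals }j\text{ exactly on }H,\qquad \mathbf y-\mathbf 1_b\in\mathcal Q_{ij}.\tag{5}$$

**Case 1: $i=j$.** Use the given set $H$ in Appendix B. The exit vertex found there satisfies (5) with $\mathbf y=\mathbf z$.

**Case 2: $i<j$.** Let $\mathbf x$ equal $j$ on $H\setminus\{a,b\}$, equal $i-1$ on some $m$ variables outside $H$, and equal $j-1$ elsewhere. This is possible because $c\ge2m+1$. We have $\mathbf x\in\mathcal C_a\cap\mathcal C_b$.

Put $\mathbf y=\mathbf x+\mathbf 1_a+\mathbf 1_b$. Obtain $\mathbf x'$ from $\mathbf x$ by raising one variable from $i-1$ to $i$. Write $\alpha=\mu(j-i)$ and $\beta=\mu(j-i-1)$, so that $\alpha>\beta$. By (2),

$$\theta(\mathbf x+\mathbf 1_a)=\theta(\mathbf x+\mathbf 1_b)=\theta(\mathbf y)=\theta(\mathbf x)+\alpha,$$

$$\theta(\mathbf x'+\mathbf 1_a)=\theta(\mathbf x'+\mathbf 1_b)=\theta(\mathbf x'+\mathbf 1_a+\mathbf 1_b)=\theta(\mathbf x')+\beta .$$

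Let $Z_0=Z^+(\mathbf x)$. For $\mathbf z\ge\mathbf x$, the cut $Z(\mathbf z)=Z_0\cup Z^-(\mathbf z)$ is optimal for $\mathbf z$. Define

$$X=Z(\mathbf x'+\mathbf 1_a)\cup Z(\mathbf x'+\mathbf 1_b),\qquad Y=X\cap Z(\mathbf y).$$

The two cuts that form $X$ intersect in a cut that encodes $\mathbf x'$. Hence (3) gives $\operatorname{cap}(X)-\kappa\le\theta(\mathbf x')+2\beta$. The cut $X\cup Z(\mathbf y)$ encodes $\mathbf x'+\mathbf 1_a+\mathbf 1_b$, so a second use of (3) gives

$$\operatorname{cap}(Y)-\kappa\ \le\ \big(\theta(\mathbf x')+2\beta\big)+\big(\theta(\mathbf x)+\alpha\big)-\big(\theta(\mathbf x')+\beta\big)\ <\ \theta(\mathbf x)+2\alpha.\tag{6}$$

By part 1 of Lemma 1, $P_a$ and $P_b$ lie in $Y\setminus Z_0$, and adding either set to $Z_0$ increases the capacity by $\alpha$. By part 2, the two sets are disjoint. No arc joins them: such an arc would be an exit arc of $a$, and hence off at $\boldsymbol\sigma^b$, although its end in $P_b$ is on there.

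Let $D=Y\setminus(Z_0\cup P_a\cup P_b)$. Since $Y$ encodes $\mathbf y$, the set $D$ contains no label vertex. Thus $Z_0\cup D$ encodes $\mathbf x$, and adding $D$ to $Z_0$ does not decrease the capacity.

If no arc joined $D$ to $P_a\cup P_b$, then by (3) these three changes in capacity would add up. This would give $\operatorname{cap}(Y)-\kappa\ge\theta(\mathbf x)+2\alpha$, contradicting (6).

So some $q\in D$ is adjacent to $P_a$ or to $P_b$. It is off at $\mathbf x$, and hence at $\mathbf x^a$ and $\mathbf x^b$, so it is an exit vertex. Since $q\in X\setminus Z_0$, it is on at $\mathbf x'+\mathbf 1_a$ or at $\mathbf x'+\mathbf 1_b$. Both labelings have $A_j=m\le B_{i+1}$ and are witnesses, so $q$ is a hub. Since $q\in Z(\mathbf y)\setminus Z_0$, it is on at $\mathbf y$. Finally, $\mathbf y-\mathbf 1_b$ has $A_j=B_i=m$. This proves (5).

**Lowering the other variables.** Let $\bar{\mathbf y}$ equal $j$ on $H$ and $1$ elsewhere. Both $\mathbf y-\mathbf 1_b$ and $\bar{\mathbf y}-\mathbf 1_b$ have $A_j=m<c-m$, so the increment of $b$ is zero at both. Thus $(\bar{\mathbf y},\mathbf y-\mathbf 1_b)$ is a flat pair with join $\mathbf y$.

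By part 3 of Lemma 1, $q$ is not on at $\mathbf y-\mathbf 1_b$. By Property 2, it is on at $\bar{\mathbf y}$. It stays on when the labels of $H$ are raised to $h$. ∎

## Appendix D: Proof of Proposition 2

The upper bounds are given by Proposition 1. Let $G$ be any graph that represents $\theta$.

**Arcs.** For each active cell and each variable, choose an arc using Lemma 2. Each chosen arc is off at one labeling and on at another, so it is inner.

Both ends of a chosen arc are on at a witness. By Property 3, it cannot be an exit arc for a later cell. Within one cell, the arc chosen for $a$ is off at $\boldsymbol\sigma^b$ for $b\ne a$, whereas the arc chosen for $b$ is not. Hence all $cN$ arcs are distinct.

**One vertex per cell.** By Lemma 2 and Property 3, the $N$ active cells have distinct hubs. A hub is off at one labeling and on at another, so it is neither $s$ nor $t$.

Suppose that a hub of $(i,j)$ were a label vertex $V^b_k$. It is on at a witness, so $k\le j$. It would then be on at $\boldsymbol\sigma^b\in\mathcal Q_{ij}$, contrary to Lemma 1. So hubs are auxiliary, and $G$ has at least $N$ auxiliary vertices.

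**Two vertices per cell.** Let $c\ge2m+2$, and choose disjoint sets $H$ and $H'$ of $m+1$ variables each. Let $\mathbf y$ equal $h$ on $H$ and $1$ elsewhere. Lemma 3 gives $N$ distinct auxiliary vertices that are on at $\mathbf y$.

Form a graph $G'$ by reversing all arcs of $G$, exchanging $s$ and $t$, and renaming $V^a_k$ as $V^a_{h+2-k}$. Taking complements maps the cuts of $G$ that encode $\mathbf x$ to the cuts of $G'$ that encode the reflected labeling $(h+1-x_a)_a$, and it preserves capacities. Since $\theta$ is invariant under this reflection, $G'$ also represents $\theta$. A vertex is on at a labeling in $G'$ exactly when it is off at the reflected labeling in $G$.

Apply Lemma 3 to $G'$ and $H'$. We obtain $N$ distinct auxiliary vertices of $G$ that are off at the labeling $\mathbf y'$ equal to $1$ on $H'$ and to $h$ elsewhere. As $\mathbf y\le\mathbf y'$, they are also off at $\mathbf y$. They therefore differ from the first $N$ vertices. ∎

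## Appendix E: Proof of Lemma 4

For a cut $Z$ that encodes $\mathbf x$, define its *excess* as $\operatorname{ex}(Z)=\operatorname{cap}(Z)-\kappa-\theta(\mathbf x)$. The excess is non-negative because $\theta_G\ge\theta$. If $Z$ and $Z'$ encode a flat pair, then (3) becomes

$$\operatorname{ex}(Z\cap Z')+\operatorname{ex}(Z\cup Z')+w(Z\setminus Z',Z'\setminus Z)=\operatorname{ex}(Z)+\operatorname{ex}(Z').\tag{7}$$

Fix four distinct variables $u,v,b,a$. We write a labeling as $(x_u,x_v,k,x_b,x_a)$, where $k$ is the common label of all remaining variables, if there are any.

Let $Y_k=Z^-(l,k,k,k,k)$ for $l\le k\le l'$. For a fixed $j\le l'$ and for $l\le k<j$, let

$$S_k=Z^-(k,k,j-1,j-1,j),\qquad S'_k=Z^-(k,k,j-1,j,j-1),\qquad X_k=S_k\cup S'_k .$$

All these cuts grow with $k$. By hypothesis, $Y_k$, $S_k$ and $S'_k$ have excess at most $\delta$.

We use the following four flat pairs, where $l<i<j$. The last column is the sum of the two potentials. In each row it also equals the sum of the potentials of the meet and the join.

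| | First labeling | Second labeling | Sum |
|---|---|---|---|
| (a) | $(k,k,j-1,j-1,j)$ | $(k,k,j-1,j,j-1)$ | $2d(j-k)+2d(j-k-1)$ |
| (b) | $(l,j,j,j,j)$ | $(i,i,j-1,j,j)$ | $d(j-l)+2d(j-i)$ |
| (c) | $(l,i,j-1,j,j)$ | $(i-1,i-1,j-1,j,j)$ | $d(j-l)+d(j-i)+2d(j-i+1)$ |
| (d) | $(i-1,i-1,j-1,j-1,j)$ | $(l,j-1,j-1,j-1,j-1)$ | $d(j-l-1)+d(j-i)+d(j-i+1)$ |

For each cell with $l<i<j\le l'$, define

$$K_{ij}=(Y_j\cap X_i)\setminus(Y_{j-1}\cup X_{i-1}).$$

These sets are pairwise disjoint, because the chain $(Y_k)$ determines $j$ and the chain $(X_k)$ for that $j$ determines $i$. They lie in $Z^-(l',\dots,l')\setminus Z^-(l,\dots,l)$.

The cut $Y_j\cap X_i$ encodes $(l,i,j-1,j,j)$. The cut $Y_{j-1}\cup X_{i-1}$ encodes $(i-1,j-1,j-1,j,j)$, which is at least as large. So $K_{ij}$ contains only auxiliary vertices. It remains to show that $K_{ij}=\emptyset$ implies $r_{ij}\le9\delta$.

Let $T=(Y_j\cap X_i)\cup X_{i-1}$. This cut encodes $\mathbf z=(i-1,i,j-1,j,j)$. By (7) and pair (a), each $X_k$ has excess at most $2\delta$. Pairs (b) and (c) then give

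$$\operatorname{ex}(T)\le5\delta .$$

Write $S=S_{i-1}$, $S'=S'_{i-1}$ and $Y=Y_{j-1}$, and let $P=S\setminus(S'\cup Y)$. The cut $S\setminus P$ is the union of $S\cap S'$ and $S\cap Y$, which encode comparable labelings. It encodes $\mathbf x=(i-1,i-1,j-1,j-1,j-1)$, and its excess is at most the sum of their excesses.

Suppose that $K_{ij}=\emptyset$. Then $S\subseteq T\subseteq S\cup S'\cup Y$. Every arc between $P$ and $T\setminus S$ therefore joins $S\setminus S'$ to $S'\setminus S$, or joins $S\setminus Y$ to $Y\setminus S$. Adding (7) for pairs (a) and (d), we get

$$\operatorname{ex}(S\setminus P)+w(P,T\setminus S)\le4\delta .$$

The only label vertex in $P$ is $V^a_j$, so $T\setminus P$ encodes $\mathbf z-\mathbf 1_a$. Apply (3) to $S$ and $T\setminus P$, whose intersection is $S\setminus P$ and whose union is $T$. Since excesses are non-negative,

$$\big[\theta(\mathbf x+\mathbf 1_a)-\theta(\mathbf x)\big]-\big[\theta(\mathbf z)-\theta(\mathbf z-\mathbf 1_a)\big]\ \le\ \operatorname{ex}(S\setminus P)+\operatorname{ex}(T)+w(P,T\setminus S)\ \le\ 9\delta .$$

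By (2), the left side equals $\mu(j-i)-\mu(j-i-1)=r_{ij}$. ∎

## Appendix F: Proof of Proposition 3

For the quadratic distance, $r_{ij}=2$ whenever $i<j$.

**Part 1.** After adjusting $\kappa$, we have $\theta\le\theta_G\le\theta+\delta$ for some $\delta<2/9$. Apply Lemma 4 with $l=1$ and $l'=h$.

**Part 2.** Let $n$ be the largest integer with $n\le h-1$ and $9\varepsilon n^2<1$. Then $n\ge2$ and $n=\Omega(\min\{h,\varepsilon^{-1/2}\})$.

Lemma 4 applies to any interval $\{l,\dots,l+n\}$ of labels with $\delta=2\varepsilon n^2<2/9$, and gives $\binom n2$ auxiliary vertices. For $l=1,n+1,2n+1,\dots$, the sets $Z^-(l+n,\dots,l+n)\setminus Z^-(l,\dots,l)$ are disjoint. The total is therefore at least

$$\Big\lfloor\frac{h-1}{n}\Big\rfloor\binom n2\ \ge\ \frac{(h-1)(n-1)}4 .$$

∎

## Appendix G: Proof of Proposition 4

We use the gadgets of [1] with new weights $r'_{ij}\ge0$. As in the derivation of (1), the resulting graph has potential $\sum_{k=1}^m F(p_k,p_{c-k+1})$, where

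$$F(l,l')=\sum_{l<i\le j\le l'}r'_{ij}.$$

It suffices to find weights with $O\big(h\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\big)$ non-zero entries such that

$$|F(l,l')-(l'-l)^2|\le\tfrac{\varepsilon}{3}(l'-l)^2\qquad\text{for all }l\le l'.$$

Dividing these weights by $1-\varepsilon/3$ then gives the claim.

We may enlarge $h$ so that $n=h-1$ is a power of two, and discard the extra cells afterwards. Divide $\{2,\dots,h\}$ into dyadic intervals by repeated halving.

**Partition of the cells.** Cells with $j-i\le1$ keep their original weights. We group the others as in the fast multipole method [15]. For a cell $(i,j)$, take the longest dyadic intervals $I\ni i$ and $J\ni j$ of equal length that are distinct and not adjacent. The resulting squares $I\times J$ partition these cells.

The parents of $I$ and $J$ are adjacent. Hence each interval occurs in at most two squares as $I$ and in at most two as $J$. In particular, there are at most $2n/R$ squares of side $R$.

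**Sampling.** We use the following property of van der Corput sets [16, section 2.1]. For every $n_0\ge2$, there are $n_0$ points in $[0,1)^2$ such that the fraction of points in any half-open axis-parallel rectangle differs from its area by at most $\gamma=O(\log n_0/n_0)$. Choose $n_0=O(\varepsilon^{-1}\log(1/\varepsilon))$ so that $\gamma\le\varepsilon/33$.

A square of side $R$ keeps its original weights if $R^2\le n_0$. Otherwise we clear its weights, scale the point set to the square, and let each point add $2R^2/n_0$ to the cell that contains it. The total weight of the square is unchanged. The weight of any rectangle of cells inside it changes by at most $2\gamma R^2$.

Summing over powers of two $R$, the number of non-zero weights is at most

$$2n+\sum_R\frac{2n}{R}\min\{R^2,n_0\}=O(n\sqrt{n_0}).$$

**Error.** The cells counted by $F(l,l')$ meet each square $I\times J$ in a rectangle. If this rectangle is non-empty, then $R<l'-l$, because an interval of length $R$ lies between $I$ and $J$. If it is also not the whole square, then $l+1\in I$ or $l'\in J$. So at most four squares of each side $R$ contribute an error, and

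$$|F(l,l')-(l'-l)^2|\ \le\sum_{R<l'-l}8\gamma R^2\ \le\ 11\gamma\,(l'-l)^2\ \le\ \tfrac{\varepsilon}{3}(l'-l)^2 .$$

Each non-zero weight uses two auxiliary vertices and $2c+1$ arcs, which gives the stated sizes. ∎
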